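\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathscr{G}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Py}{\mathbb{P}}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{A Direct Proof of the Min-Max Dynamic Program for a Finite Game
between a Communicating Team and a Less Informed Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the finite game of Kartik, Sudhakara, Jain and Nayyar in which
two privately randomizing agents control separate local states and may pay to
exchange them while an adversary listens. The adversary has perfect recall,
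its information is known to both agents, and the shared information is
updated recursively. Those authors showed that a dynamic program over common
information beliefs gives the team's min-max value and a min-max strategy.
Their proof builds a payoff-equivalent strategy with reduced memory and then
invokes a general theory of games between teams. We give a short,
self-contained proof that needs neither step. One identity writes the cost of
any strategy profile as the value of the dynamic program plus a sum of
one-stage residuals. The team can make every residual nonpositive, and a
greedy adversary can make every residual nonnegative. The argument treats the
original, simplified and virtual games together, and the reduction of private
information follows as a corollary.
\end{abstract}

\section{Introduction}

Agents who cooperate without seeing each other's states can improve their
decisions by communicating. When messages are costly and an opponent may
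overhear them, the decision to communicate becomes part of the control
problem. Even silence carries information, both to a teammate and to the
opponent. A team that wants a worst-case guarantee must therefore design its
communication and its control together.

Kartik, Sudhakara, Jain and Nayyar \cite{source} model this situation as a
zero-sum game $\G$. They also introduce a simplified game $\G_s$, in which
the agents forget their past local states and control actions, and a virtual
game $\G_e$, in which a coordinator acts for the team. Their main theorem
\cite[Theorem~1]{source} concerns a finite model in which the team knows
everything the adversary knows and information is updated recursively
(Assumptions \ref{as:info} and \ref{as:update} below). It states that the
three games have the same min-max value, and that one dynamic program yields
this value and a min-max strategy in $\G$.

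In this paper, we prove that theorem directly. The main idea concerns the
conditional distributions of the agents' actions given their current local
states and their shared information. In \cite{source}, these distributions
are assembled into a new strategy for the \emph{team}, which must then be
shown to match the old one against every adversary. We give them to the
\emph{adversary} instead. At each stage they form a feasible point of the
minimization in the dynamic program, so a greedy reply to them secures at
least the minimum. The team never plays them, and so no equivalence of
strategies has to be proved. The whole proof consists of a factorization
(Lemma~\ref{lem:rep}), a telescoping sum (Lemma~\ref{lem:id}) and a check of
signs.

\paragraph{Related Works}
The proof in \cite{source} has three parts. The first is a conditional
independence lemma. The second shows that certain beliefs do not depend on
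the adversary's strategy, constructs a reduced strategy from them, and proves
payoff equivalence by an induction on joint distributions. The third applies
Theorems 4 and 5 of Kartik, Nayyar and Mitra \cite{knm}. That work, building
on \cite{kn}, compares the game with its virtual version, solves the virtual
game, and transfers the solution back. As noted in \cite{source}, the second
part can also be derived from the theory of unilaterally sufficient
information (see \cite{tang}), but that route still needs the third part. We
keep only the conditional independence, and we prove it here.

The tools we use are known. Prescriptions and common information beliefs come
from \cite{nmt}. Conditional independence of local states appears in
\cite{mahajan,sudhakara,source}, and our proof of it is the usual product
argument for private-coin communication protocols \cite{bjks}. Conditioning
actions on the current state goes back to \cite{derman}. Letting an
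uninformed player compute posteriors from the opponent's strategy and reply
stage by stage is classical \cite{aumann}; see \cite{renault} for recursive
formulas with an informed controller. Unnormalized beliefs are a standard
device (cf.\ \cite{li,kn}), and the telescoping sum is the verification
argument of dynamic programming, in the form of the performance difference
lemma \cite{kakade}. Our contribution is to combine these tools so that the
second and third parts above are not needed. None of the cited results is
used in our proofs.

\paragraph{Notation}
Capital letters are random variables and the matching small letters are their
values. We write $X_{1:t}$ for $(X_1,\dots,X_t)$. A symbol without its agent
index denotes the pair, as in $X_t=(X_t^1,X_t^2)$. For a nonnegative vector
$q$, $|q|$ is the sum of its entries. Equalities between random variables
hold almost surely.

\section{Problem Formulation}\label{sec:model}

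We recall the model of \cite{source}. The horizon $T$ and all state, action
and observation sets are finite. A global state $X_t^0$ and local states
$X_t^1,X_t^2$ evolve as
\begin{align}
X_{t+1}^0&=k_t^0(X_t^0,U_t^a,W_t^0),\label{eq:global}\\
X_{t+1}^i&=k_t^i(X_t^0,X_t^i,U_t^i,W_t^i),\quad i=1,2,\label{eq:local}
\end{align}
where $U_t^i$ is the control of agent $i$ and $U_t^a$ that of the adversary.

Each time step has a communication stage $t$ followed by a control stage
$t^+$. At stage $t$, agent $i$ picks $M_t^i\in\{0,1\}$. With
$M_t^{or}=\max(M_t^1,M_t^2)$, both agents then receive
\begin{equation}\label{eq:channel}
Z_t^{er}=\begin{cases}
X_t&\text{with probability }M_t^{or}(1-p_e(X_t^0)),\\
\varnothing&\text{otherwise,}
\end{cases}
\end{equation}
where $p_e$ is the erasure probability. The eavesdropped signal is
\begin{equation}\label{eq:eaves}
Y_t=l_t(Z_t^{er},M_t,X_t^0,W_t^y).
\end{equation}
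At stage $t^+$, the three controls are chosen simultaneously. The three
initial states, all noises and the randomness of the channel are mutually
independent.

Let $\T=\{1,1^+,\dots,T,T^+\}$ be the ordered set of stages, and let $s'$ be
the successor of $s$, with $(T^+)'=T+1$. Whenever $s$ and $t$ appear
together, $s\in\{t,t^+\}$.

\textbf{Information and strategies:}
The history shared by the two agents is
\begin{align*}
H_t&=(X_{1:t}^0,U_{1:t-1}^a,M_{1:t-1},Z_{1:t-1}^{er},Y_{1:t-1}),\\
H_{t^+}&=(H_t,M_t,Z_t^{er},Y_t).
\end{align*}
At stage $s$, agent $i$ knows $I_s^i=(H_s,X_{1:t}^i,U_{1:t-1}^i)$. The
adversary's information is denoted by $C_s$.

\begin{assumption}\label{as:info}
$C_s$ is a subcollection of the variables in $H_s$ that includes
$X_{1:t}^0$. The adversary has perfect recall: $C_s\subseteq C_{s'}$, and
$C_{t+1}$ determines $U_t^a$.
\end{assumption}

Thus $C_s$ is common to all three players. We write
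$Z_{s'}=C_{s'}\setminus C_s$ for its increment and $D_s=H_s\setminus C_s$ for
the part of the shared history hidden from the adversary.

\begin{assumption}\label{as:update}
The pair $(Z_{t^+},D_{t^+})$ is a fixed function of
$(X_t,D_t,M_t,Z_t^{er},Y_t)$. The pair $(Z_{t+1},D_{t+1})$ is a fixed
function of $(X_t,D_{t^+},U_t,U_t^a,X_{t+1}^0,X_{t+1})$.
\end{assumption}

A player's strategy maps its information at each stage to a distribution over
its actions. Each action is drawn with fresh, independent, private
randomness. We write $\sigma=(\sigma^1,\sigma^2)$ for the team's strategy,
covering both communication and control, and $\sigma^a$ for the adversary's.

\textbf{The min-max problem:}
The expected cost is
\[
J(\sigma,\sigma^a)=\E\sum_{t=1}^T\big[\rho(X_t^0,X_t)M_t^{or}
+c_t(X_t^0,X_t,U_t,U_t^a)\big].
\]
This defines Game $\G$, whose min-max value is
$S^u(\G)=\inf_\sigma\sup_{\sigma^a}J(\sigma,\sigma^a)$. A team strategy
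attaining the infimum is a \emph{min-max strategy}.

\begin{remark}
Assumptions \ref{as:info} and \ref{as:update} are the parts of the hypotheses
of \cite{source} that we need. We have made explicit that the adversary
remembers its own actions. This holds in every example in \cite{source} and
in the model of \cite[Section~IV-A(a)]{knm} on which its proof relies.

The update printed in \cite{source} omits the argument $U_t^a$. Read
literally, it implies this recall as well. Indeed, $U_t^a$ is a component of
$(Z_{t+1},D_{t+1})$, so it would be a function of the remaining arguments, of
which it affects only $X_{t+1}^0$. Distinct actions at a given $X_t^0$ could
then never lead to the same $X_{t+1}^0$, and both states belong to $C_{t+1}$.
\end{remark}

\subsection{Information Structures Covered by the Assumptions}
Without encryption, $C_s=H_s$, the variable $D_s$ is empty, and
$Z_{t^+}=(M_t,Z_t^{er},Y_t)$. With imperfect encryption, $D_s$ is the list of
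channel outputs $Z_\tau^{er}$ so far and $Z_{t^+}=(M_t,Y_t)$. Perfect
encryption is the special case of constant $Y_t$. These are the three
examples of \cite{source}. In each, $Z_{t+1}=(U_t^a,X_{t+1}^0)$ and both
assumptions hold.

\section{Preliminaries and the Simplified Game $\G_s$}

We first put the two kinds of stages in a common form. Let
\[
\Theta_s=(X_t^0,X_t,D_s).
\]
The team's action $A_s$, the adversary's action $B_s$ and the stage cost
$\ell_s(\Theta_s,A_s,B_s)$ are given by
\[
\begin{array}{c|ccc}
s&A_s&B_s&\ell_s\\\hline
t&M_t&\text{a fixed dummy action}&\rho\,M_t^{or}\\
t^+&U_t&U_t^a&c_t
\end{array}
\]
By \eqref{eq:global}--\eqref{eq:eaves} and Assumption~\ref{as:update}, there
is a kernel $Q_s$, the same for all strategies, such that
\begin{multline}\label{eq:Q}
\Py(Z_{s'}=z,\Theta_{s'}=\theta'\mid C_s,\Theta_s,A_s,B_s)\\
=Q_s(z,\theta'\mid\Theta_s,A_s,B_s).
\end{multline}

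A \emph{prescription} at stage $s$ is a pair $\gamma=(\gamma^1,\gamma^2)$,
where $\gamma^i(\cdot\mid x^i,d)$ is a distribution over agent $i$'s actions
for each value $(x^i,d)$ of $(X_t^i,D_s)$. Prescriptions form a compact set.
For $\theta=(x^0,x,d)$, put
\[
\gamma(a\mid\theta)=\gamma^1(a^1\mid x^1,d)\,\gamma^2(a^2\mid x^2,d).
\]

Game $\G_s$ is Game $\G$ with agent $i$ restricted to the information
$(X_t^i,D_s,C_s)$; the subscript in its name stands for ``simplified''. A
team strategy in $\G_s$ thus selects at each stage a prescription $\Gamma_s$
as a function of $C_s$, and it satisfies
\begin{equation}\label{eq:rep}
\Py(A_s=a\mid\Theta_s,C_s)=\Gamma_s(a\mid\Theta_s)\quad\text{for all }a.
\end{equation}
The next lemma says that \eqref{eq:rep} can be met even when the agents use
their whole histories.

\begin{lemma}[Induced prescriptions]\label{lem:rep}
Under Assumption~\ref{as:info}, fix any strategy profile in $\G$ and define
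\begin{equation}\label{eq:induced}
\Gamma_s^i(a^i\mid x^i,d)=\Py(A_s^i=a^i\mid X_t^i=x^i,D_s=d,C_s),
\end{equation}
using the uniform distribution when the conditioning event is null. Then
$\Gamma_s$ is a function of $C_s$ and satisfies \eqref{eq:rep}.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:rep}.
\end{proof}

\section{Dynamic Program and a Min-max Strategy}

\subsection{Virtual Game $\G_e$}\label{sec:virtual}
At each stage of Game $\G_e$, one virtual player picks a prescription for the
team while another simultaneously picks a distribution for $B_s$. The actions
are then drawn accordingly. Each choice is a function of $C_s$ and of all
earlier choices of both virtual players. The dynamics and costs are those of
$\G$. The values $S^u(\G_s)$ and $S^u(\G_e)$ are defined in the same way as
$S^u(\G)$.

Once both virtual strategies are fixed, induction on $s$ shows that all
choices up to stage $s$ are functions of $C_s$ (this observation is in
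\cite[Section~4.1]{kn}). The pair therefore generates the same play as a
profile in $\G_s$, which is also a profile in $\G$. So any statement about
the play under a fixed profile in $\G$ holds in all three games.

\subsection{Beliefs and the Dynamic Program}

\subsubsection{Common Information Belief}
Under a fixed profile, let
\[
\Pi_s(\theta)=\Py(\Theta_s=\theta\mid C_s).
\]
In $\G_e$ this is also the belief given all of the virtual players'
information, by the preceding paragraph. The initial belief $\Pi_1$ does not
depend on the profile.

For any nonnegative vector $\pi$ indexed by $\theta$, define
\begin{align*}
L_s(\pi,\gamma,b)&=\sum_{\theta,a}\pi(\theta)\gamma(a|\theta)\,
\ell_s(\theta,a,b),\\
F_s(\pi,\gamma,b,z)&=\sum_{\theta,a}\pi(\theta)\gamma(a|\theta)\,
Q_s(z,\cdot\,|\theta,a,b).
\end{align*}
Let $\bar F_s=F_s/|F_s|$, taken to be uniform if $F_s=0$. When $\pi$ is a
belief, $L_s$ is the expected stage cost, $|F_s|$ is the probability of the
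increment $z$, and $\bar F_s$ is the Bayes update.

\subsubsection{Dynamic Program}
Set $V_{T+1}=0$ and, backward in $s\in\T$,
\begin{align}
w_s(\pi,\gamma,b)&=L_s(\pi,\gamma,b)
+\sum_zV_{s'}\big(F_s(\pi,\gamma,b,z)\big),\label{eq:w}\\
V_s(\pi)&=\min_\gamma\max_b\,w_s(\pi,\gamma,b).\label{eq:V}
\end{align}
The maps $L_s$ and $F_s$ are polynomial in $(\pi,\gamma)$ and linear in
$\pi$, and $\gamma$ ranges over a fixed compact set. By backward induction,
the minimum is attained, $V_s$ is continuous, and
$V_s(\alpha\pi)=\alpha V_s(\pi)$ for all $\alpha\ge0$. In particular,
\begin{equation}\label{eq:hom}
V_{s'}(F_s)=|F_s|\,V_{s'}(\bar F_s).
\end{equation}
Let $\Xi_s(\pi)$ be any minimizer in \eqref{eq:V}. Only finitely many beliefs
occur under a given profile, so no measurability is required.

On beliefs, this is the dynamic program of \cite{source}. By \eqref{eq:hom},
the sum in \eqref{eq:w} is the expected value of $V_{s'}$ at the updated
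belief. The updates $\bar F_t$ and $\bar F_{t^+}$ are called $\eta_t$ and
$\beta_t$ there, with $b$ read from the common information. The cost-to-go in
\cite{source} for a distribution $\gamma^a$ over $b$ is
$\sum_b\gamma^a(b)w_s(\pi,\gamma,b)$, whose maximum over $\gamma^a$ is the
maximum in \eqref{eq:V}.

The minimizers define the strategy $\sigma^*$ in Algorithm~\ref{alg}, which
is the strategy of \cite[Algorithm~1]{source}. By Assumption~\ref{as:info},
the vector $\hat\Pi_s$ it computes is a function of $C_s$. Hence $\sigma^*$
is available to the team in all three games.

\begin{algorithm}[tb]
\caption{Strategy $\sigma^*$ as Executed by Agent $i$}\label{alg}
\begin{algorithmic}
\STATE Compute $\hat\Pi_1=\Pi_1$ from $C_1$
\FOR{$s=1,1^+,\dots,T,T^+$}
\STATE Set $\Gamma_s=\Xi_s(\hat\Pi_s)$
\STATE Draw $A_s^i$ from $\Gamma_s^i(\cdot\mid X_t^i,D_s)$
\STATE On observing $C_{s'}$, set
$\hat\Pi_{s'}=\bar F_s(\hat\Pi_s,\Gamma_s,B_s,Z_{s'})$
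\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Cost identity]\label{lem:id}
Under Assumptions \ref{as:info} and \ref{as:update}, fix a profile in any of
the three games, with expected cost $J$. For each $s\in\T$, let $\Gamma_s$ be
a prescription that is a function of $C_s$ and satisfies \eqref{eq:rep}. Then
\begin{equation}\label{eq:bayes}
\Pi_{s'}=\bar F_s(\Pi_s,\Gamma_s,B_s,Z_{s'})
\end{equation}
and
\begin{equation}\label{eq:id}
J=\E[V_1(\Pi_1)]
+\sum_{s\in\T}\E\big[w_s(\Pi_s,\Gamma_s,B_s)-V_s(\Pi_s)\big].
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:id}.
\end{proof}

\begin{theorem}[Theorem 1 of \cite{source}]\label{thm}
In the finite model of Section~\ref{sec:model}, under Assumptions
\ref{as:info} and \ref{as:update},
\[
S^u(\G)=S^u(\G_s)=S^u(\G_e)=\E[V_1(\Pi_1)].
\]
For any choice of the minimizers $\Xi_s$, the strategy $\sigma^*$ is a
min-max strategy in $\G$, and also in $\G_s$ and $\G_e$.
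\end{theorem}
\begin{proof}
Consider any one of the three games, and put $v=\E[V_1(\Pi_1)]$.

\emph{The strategy $\sigma^*$ never costs more than $v$.}
Fix any strategy of the adversary. The prescriptions
$\Gamma_s=\Xi_s(\hat\Pi_s)$ satisfy \eqref{eq:rep} because the agents draw
their actions from them. By \eqref{eq:bayes}, $\Pi_s$ and $\hat\Pi_s$ obey
the same recursion from the same initial value, so they are equal. Therefore
\[
w_s(\Pi_s,\Gamma_s,B_s)\le\max_b w_s(\Pi_s,\Xi_s(\Pi_s),b)=V_s(\Pi_s),
\]
and \eqref{eq:id} gives $J\le v$.

\emph{Every team strategy can be made to cost at least $v$.}
Fix a team strategy. We choose deterministic rules $B_s=b_s(C_s)$ in
chronological order. Such rules are available in all three games, as point
masses in $\G_e$.

Suppose the rules before stage $s$ have been chosen. In each game, the team's
decision at stage $s$ is made without seeing the adversary's choices at stage
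$s$ or later. So the joint distribution of $(C_s,\Theta_s,A_s)$ is already
determined, whatever rules we choose next. This distribution determines both
$\Pi_s$ and the induced prescription $\Gamma_s$ in \eqref{eq:induced} as
functions of $C_s$. We may therefore choose
\[
b_s(C_s)\in\argmax_b\,w_s(\Pi_s,\Gamma_s,b),
\]
with an arbitrary action at values of $C_s$ of probability zero.

Under the completed profile, each $\Gamma_s$ satisfies \eqref{eq:rep} by
Lemma~\ref{lem:rep} and Section~\ref{sec:virtual}. By \eqref{eq:V},
\[
w_s(\Pi_s,\Gamma_s,B_s)=\max_b w_s(\Pi_s,\Gamma_s,b)\ge V_s(\Pi_s),
\]
and \eqref{eq:id} gives $J\ge v$.

Thus the min-max value of the game is $v$, and $\sigma^*$ attains it.
\end{proof}

The reduction of private information, which precedes the theorem in
\cite{source} (Proposition~1 and Corollary~1 there), now follows from it.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm}, the team has a min-max strategy in
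$\G$ in which agent $i$ uses only $(X_t^i,D_s,C_s)$ at stage $s$. Every
min-max strategy in $\G_s$ is a min-max strategy in $\G$.
\end{corollary}
\begin{proof}
The strategy $\sigma^*$ has the stated form. The games $\G$ and $\G_s$ have
the same min-max value and the same strategies for the adversary.
\end{proof}

\section{Conclusions}
We proved the main theorem of \cite{source}, for its finite model with a less
informed adversary and recursively updated information, by reading one cost
identity in two directions. The proof does not construct an equivalent
strategy, compare beliefs across different strategies of the adversary, or
transfer optimality from one game to another. The separation of the agents'
local dynamics is needed only in Lemma~\ref{lem:rep}. The further reduction
for encrypted messages in \cite[Proposition~2]{source} is a separate
statement, which we have neither used nor addressed.

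\appendices

\section{Proof of Lemma \ref{lem:rep}}\label{app:rep}
Let $R^i=(X_{1:t}^i,U_{1:t-1}^i,A_s^i)$. The triple $(H_s,R^1,R^2)$ records
the whole play up to the team's actions at stage $s$. The chain rule gives
\begin{equation}\label{eq:product}
\Py(h,r^1,r^2)=\kappa(h)\,\psi^1(h,r^1)\,\psi^2(h,r^2),
\end{equation}
where
\begin{align*}
\psi^i(h,r^i)={}&\Py(x_1^i)
\prod_{\tau<t}\Py(x_{\tau+1}^i\mid x_\tau^0,x_\tau^i,u_\tau^i)\\
&\times\prod_{n\in\T,\,n\le s}\sigma_n^i(a_n^i\mid\iota_n^i)
\prod_{\tau\in E(h)}\mathbf 1\{x_\tau^i=z_\tau^{er,i}\}.
\end{align*}
Here $\iota_n^i$ and $a_n^i$ are agent $i$'s information and action at stage
$n$, both read from $(h,r^i)$. The set $E(h)$ consists of the times at which
$h$ records a delivered message $(z_\tau^{er,1},z_\tau^{er,2})$. The factor
$\kappa(h)$ collects the remaining conditional probabilities: those of the
global states, the adversary's past actions, the signals $y_\tau$, and
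delivery or non-delivery in \eqref{eq:channel}. Each depends on $h$ alone.
For the adversary's actions, this is because its information is part of $h$.

By \eqref{eq:product}, $(X_t^1,A_s^1)$ and $(X_t^2,A_s^2)$ are independent
given $H_s$. Hence, whenever $(X_t,H_s)=(x,h)$ has positive probability,
\[
\Py(a\mid x,h)=\prod_{i=1}^2\frac{\Py(x^i,a^i\mid h)}{\Py(x^i\mid h)}
=\prod_{i=1}^2\Py(a^i\mid x^i,h).
\]
Since $H_s=(C_s,D_s)$ contains $X_t^0$, the pairs $(X_t,H_s)$ and
$(\Theta_s,C_s)$ determine each other. The last display is therefore
\eqref{eq:rep} for the prescription \eqref{eq:induced}. \qed

\section{Proof of Lemma \ref{lem:id}}\label{app:id}
By Section~\ref{sec:virtual}, we may take the profile to be in $\G$. The
action $B_s$ is generated from $C_s$ and fresh randomness, so it is
independent of $(\Theta_s,A_s)$ given $C_s$. Together with \eqref{eq:rep},
this gives
\[
\Py(\Theta_s=\theta,A_s=a\mid C_s,B_s)=\Pi_s(\theta)\Gamma_s(a\mid\theta).
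\]
Averaging $\ell_s$ and the kernel \eqref{eq:Q} against this distribution, we
get
\begin{align*}
\E[\ell_s(\Theta_s,A_s,B_s)\mid C_s,B_s]&=L_s(\Pi_s,\Gamma_s,B_s),\\
\Py(Z_{s'}=z,\Theta_{s'}=\cdot\mid C_s,B_s)&=F_s(\Pi_s,\Gamma_s,B_s,z).
\end{align*}
By Assumption~\ref{as:info}, $C_{s'}$ and $(C_s,B_s,Z_{s'})$ determine each
other. Normalizing the second line therefore proves \eqref{eq:bayes}. Given
$(C_s,B_s)$, the increment $z$ has probability $|F_s|$, so \eqref{eq:bayes}
and \eqref{eq:hom} yield
\[
\E[V_{s'}(\Pi_{s'})\mid C_s,B_s]
=\sum_zV_{s'}\big(F_s(\Pi_s,\Gamma_s,B_s,z)\big).
\]
Substituting in \eqref{eq:w} and taking expectations,
\[
\E[w_s(\Pi_s,\Gamma_s,B_s)]
=\E[\ell_s(\Theta_s,A_s,B_s)]+\E[V_{s'}(\Pi_{s'})].
\]
Subtract $\E[V_s(\Pi_s)]$ and sum over $s\in\T$. The stage costs add up to
$J$, and the value terms telescope to $-\E[V_1(\Pi_1)]$ because $V_{T+1}=0$.
This is \eqref{eq:id}. \qed

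\end{document}
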